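# The multiplier rule with separate limiting subdifferentials fails in the presence of differentiable equality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the multiplier rules of Halkin and Mordukhovich cannot be merged, even when each Lipschitz constraint contributes its own symmetric limiting subdifferential. We construct a program in 22 variables whose solution has no nontrivial multipliers of this kind. It has a linear objective, three Lipschitz equality constraints, three equality constraints that are Lipschitz and everywhere differentiable, and no other constraints. The proof rests on a system of three Lipschitz equations whose subgradients near the zero set are block diagonally dominant to any prescribed degree. Nevertheless, smooth perturbations of arbitrarily small uniform norm remove all its zeros.

*Keywords:* Lagrange multipliers; Limiting subdifferential; Equality constraints; Mathematical programming

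## 1. Introduction

Let $U$ be an open subset of $\mathbb R^n$ and let $\bar x\in U$ solve the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad h_i(x)=0\ \ (i=1,\dots,p),\qquad g_j(x)=0\ \ (j=1,\dots,q).$$

Here $f$ is smooth, the $h_i$ are Lipschitz, and the $g_j$ are continuous on $U$ and Fréchet differentiable at $\bar x$. Let $\partial$ be the limiting subdifferential and put $\partial^0h=\partial h\cup(-\partial(-h))$. We ask whether there must be numbers $\alpha_0,\dots,\alpha_p,\beta_1,\dots,\beta_q$, not all zero, such that

$$(R)\qquad 0\in\alpha_0\nabla f(\bar x)+\sum_{i=1}^p\alpha_i\,\partial^0h_i(\bar x)+\sum_{j=1}^q\beta_j\nabla g_j(\bar x).$$

For $p=0$ this is Halkin's theorem [4]. In [3], Duc, Hoang and Nguyen showed that, when the constraints have a surjective derivative, continuity and differentiability on suitable finite-dimensional subspaces suffice. These proofs are topological: they use a zero that survives small continuous perturbations.

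If the $g_j$ are strictly differentiable, $(R)$ holds for every $p$ by Mordukhovich's theorem [6,7], whose proof is variational. In [13,14], Ye studied mixed differentiability and Lipschitz assumptions. The rules of Ioffe [5] and Ye [14] use the convex Michel–Penot subdifferential, and Treiman [11] obtained a nonconvex rule under a qualification condition.

Sussmann asked whether the topological and variational approaches have a common generalization (see [9,10]). The closest earlier result is that of Bressan [2], who found two closed sets meeting at only one point although a Boltyanskii cone of one is strongly transversal to the Clarke cone of the other. That example concerns an arbitrary closed constraint set, whereas $(P)$ has only scalar equations. Moreover, $(R)$ is the weakest of the usual limiting rules, since

$$\partial\Big(\sum\alpha_ih_i\Big)\subset\sum\partial(\alpha_ih_i)\subset\sum\alpha_i\partial^0h_i .$$

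To violate it, subgradients of different constraints must be independent even when they are taken at unrelated points near $\bar x$.

In Section 2 we construct three Lipschitz equations with this independence, all of whose zeros can be removed by uniformly small perturbations (Theorem 2.1). In Section 3 we deduce that $(R)$ is false for $p=q=3$ and $n=22$, even if the $g_j$ are Lipschitz and everywhere differentiable. We do not claim that these numbers are minimal, and we do not treat semialgebraic data.

Two classical ideas are used. One is the circle with a moving gap, a set-valued map without continuous selections (see [1, Chapter 1]). The other is Whitney's observation [12] that a function can vary along a wrinkled set on which its derivative vanishes.

## 2. Weakly coupled equations with unstable zeros

Norms are Euclidean unless indicated, and $B$ is the closed unit ball. Subgradients and supergradients are meant in the Fréchet sense, and $\partial h(x)$ consists of the limits of subgradients at points tending to $x$. We use the standard sum and chain rules for limiting subdifferentials of Lipschitz functions [8, Chapter 10]. Put

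$$\chi(t)=\min\{1,\max\{t,0\}\},\qquad \Lambda(t)=\operatorname{dist}(t,2\mathbb Z).$$

The letter $\sigma$ denotes a sign. The first lemma lets us treat ascent and descent separately.

**Lemma 2.1.** *Let $b\le a$ be bounded Lipschitz functions on $\mathbb R^d$ and let $\eta>0$. There is a Lipschitz function $h$ on $\mathbb R^d\times\mathbb R^2$ with $b(x)\le h(x,w)\le a(x)$ such that, whenever $\eta|\omega|<1+|\xi|$:*

(i) *if $(\xi,\omega)$ is a supergradient of $h$ at $(x,w)$, then $h(x,w)\ge a(x)-\eta$ and $\xi\in-\partial(-a)(x)+\eta B$;*

(ii) *if it is a subgradient, then $h(x,w)\le b(x)+\eta$ and $\xi\in\partial b(x)+\eta B$.*

**Proof.** Take a smooth $\vartheta\ge0$ supported in $[1/2,2]$ with $\sum_{k\in\mathbb Z}\vartheta(2^kg)=1$ for $g>0$. Let $w_k$ be the first or second coordinate of $w$, according to the parity of $k$. For large $n$ put

$$H(g,w)=\sum_k g\,\vartheta(2^kg)\Lambda(n2^kw_k),\qquad H(0,w)=0,\qquad h=a-H(a-b,w).$$

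At most two consecutive terms are nonzero. Hence $b\le h\le a$, the function $h$ is Lipschitz, and its Lipschitz constant in $x$ is bounded independently of $n$. In (i), $|\omega|$ is therefore bounded independently of $n$.

Suppose $g=a(x)-b(x)>0$ and $\vartheta(2^kg)>0$. The equality $\Lambda(n2^kw_k)=1$ would give $h$ a convex kink in $w_k$, which excludes supergradients. If $0<\Lambda(n2^kw_k)<1$, then $|\omega|\ge n\vartheta(2^kg)/2$. Thus each $k$ has $\Lambda(n2^kw_k)=0$ or $\vartheta(2^kg)=O(1/n)$. Since $|\vartheta'|\le\text{const}\sqrt\vartheta$, both $H$ and $\partial H/\partial g$ are $O(n^{-1/2})$ at $(g,w)$, uniformly. The sum rule gives (i).

If $g=0$, then $h(x,\cdot)=a(x)$ and $\omega=0$. For each $x'$ there is $w'$ with $h(x',w')=a(x')$ and $|w'-w|=O(|x'-x|)$. So $\xi$ is a supergradient of $a$.

The proof of (ii) is the same, with $1-\Lambda$ in place of $\Lambda$. □

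Put $V=\mathbb R^4$ and $\beta(u)=\sum_{j\ge1}10^{-j}\Lambda(10^{j^2}u_j)$, with coordinate indices read modulo 4. The function $\beta$ is not Lipschitz along any nonconstant Lipschitz curve. Indeed, take a time at which some coordinate of the curve has nonzero derivative, and a large $j$ corresponding to that coordinate. On a time interval of length $O(10^{-j^2})$, the $j$th term oscillates by $10^{-j}$, the later terms by at most $10^{-j}/9$, and the earlier terms by $o(10^{-j})$.

Let $C$ be a translate of $\{te:|e|=1,\ 0\le t\le2+\beta(e)\}$ whose boundary $C'$ contains $0$. Then $\operatorname{diam}C<5$, and $C'$ contains no nonconstant Lipschitz curve. From now on $v$ ranges over $\mathbb Z^4$. Put

$$W=\bigcup_v(v+C'),\qquad W_0=\bigcup_{|v|\le6}(v+C').$$

Both sets are connected, because neighboring translates of $C'$ meet. The interiors of the bodies $v+C$ cover $V$, so each component of $V\setminus W$ lies in one of them. A *wrinkled set* is a set

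$$W\cup\bigcup_v(v+r_vW_0)\cup\bigcup_v(v+r'_vW_0)\cup\bigcup_{v\in J}(v+C),$$

where $r_v,r_v'\in[0,1]$ and $J$ is a coset of $10\mathbb Z^4$ in $\mathbb Z^4$.

**Lemma 2.2.** *There is $\nu\in(0,1/100)$ with the following property. For every wrinkled set $E$, every curve of length at most $2000$ with endpoints at least $10$ apart contains a point at distance greater than $7\nu$ from $E$.*

**Proof.** Otherwise, lattice translations and the Arzelà–Ascoli theorem give a Lipschitz curve inside a wrinkled set, with endpoints at least 10 apart. A nonconstant subarc avoids the separated bodies $v+C$, $v\in J$. Parametrize it by arc length. It is covered by countably many points and homothetic copies of $C'$. By Baire's theorem one of them contains a further subarc, which is impossible. □

We now fix some auxiliary objects. "Periodic" refers to $\mathbb Z^4$.

**(G1)** Let $\gamma:[0,1]\to12B$ be a polygonal curve within distance $\nu$ of $W_0$, starting at $0$ and visiting every $v$ with $|v|\le6$. Put
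$$G=\gamma([0,1])+\mathbb Z^4,\qquad \widehat G=[0,1]\cdot\gamma([0,1])+\mathbb Z^4.$$
As $\widehat G-G$ is a null set, we can choose $b^+=0$ and $|b^-|<\nu$ so that $\widehat G+b^\sigma$ misses $G+b^{-\sigma}$ for both signs.

**(G2)** Choose a plane, identified with $\mathbb R^2$, that meets the span of any two segment directions of $G$ only at $0$. Let $S^1$ be its unit circle. Choose $\kappa\in(0,\nu)$ so that $\operatorname{dist}(\widehat G+b^\sigma,G+b^{-\sigma})\ge4\kappa$ and disjoint segments of $G$ are more than $2\kappa$ apart. The sets $\Sigma^\sigma=G+b^\sigma+\kappa S^1$ are disjoint. Each point of $\Sigma^\sigma$ has a unique representation $p+\kappa w$ with $p\in G+b^\sigma$ and $w\in S^1$. Hence there is a smooth periodic $\zeta:V\to\mathbb R^2$ with $|\zeta|\le1$ and $|\zeta(p+\kappa w)-w|\le1/100$ on both sets.

**(G3)** Choose $\nu'\in(0,\kappa/3)$ so that $\zeta$ varies by at most $1/100$ over distance $2\nu'$. Let $Q$ be a locally finite periodic set, disjoint from $W\cup\Sigma^+\cup\Sigma^-$, with $Q+\nu'B=V$. Let $U_q$ be the component of $V\setminus W$ containing $q\in Q$. Choose, periodically in $q$, polygonal paths $\pi_q^\sigma:[0,1]\to V$ from a point of $\mathbb Z^4+b^\sigma$ to $q$ inside
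$$\big(U_q\cup\{\operatorname{dist}(\cdot,W)<\nu\}\big)\setminus\Sigma^{-\sigma}.$$
This open set is connected, since $\Sigma^{-\sigma}$ is a locally finite union of smooth pieces of codimension two. Fix $\mu>0$ so that $30\mu$ is smaller than $\nu'$ and than every distance from $\pi_q^\sigma$ to $\Sigma^{-\sigma}$.

**(G4)** Label the cosets of $10\mathbb Z^4$ by numbers in $[-1/2,1/2]$ that are at least $10^{-4}$ apart. For each component of $V\setminus W$, choose a body $v+C$ containing it, and give the component the label of the coset of $v$. Let $t_q$ be the label of $U_q$.

The letter $M$ denotes constants depending only on these objects. We shall take $\varepsilon>0$ small in terms of them, and then $\theta>0$ small in terms of $\varepsilon$. Put $\ell_k=\theta^k$ and $\mu_k=\mu\ell_k$.

Once one of the three factors of $\mathbb R^{12}=V^3$ is distinguished, we write $x=(u,y)$, with $u$ in that factor and $y\in\mathbb R^8$. Let $\Omega\subset\mathbb R^{12}$ be open. A family $S(y,s)\subset V$, $s\in[0,1]$, is *$(c_1,c_2)$-slow in $\Omega$* if its graph is relatively closed in $\Omega\times[0,1]$ and

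$$\operatorname{dist}(u,S(y',s'))\le c_1|y'-y|+c_2|s'-s|\tag{1}$$

whenever $(u,y)\in\Omega$, $u\in S(y,s)$, and $(y',s')$ is sufficiently close to $(y,s)$. A family independent of $s$ is simply called $c_1$-slow.

**Remark 2.1.** Inequality (1) extends to any $(y',s')$ for which $\Omega$ contains the closed ball about $(u,y)$ of radius $(1+c_1)|y'-y|+c_2|s'-s|$. Indeed, by closedness there is a last point of the segment from $(y,s)$ to $(y',s')$ at which (1) holds, and slowness forces it to be the endpoint. Thus $\operatorname{dist}(u,S(y,s))$ is locally Lipschitz in $y$ and $s$, with constants $c_1$ and $c_2$, wherever the nearest points stay well inside $\Omega$.

The construction runs through levels $k=0,1,2,\dots$. At level $k$ the distinguished factor has index $i(k)\in\{1,2,3\}$, with $i(k)\equiv k+1\pmod 3$. We build families $K_k^\sigma(y,s)$ and $N_k^\sigma(y,s)$, and omit $s$ when $s=1$. Roughly, $\sigma h_{i(k)}$ will be positive on $K_k^\sigma$ and negative away from $N_k^\sigma$. For $k<0$ both families equal $V$, and $D_k=\mathbb R^{12}$. Define

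$$\delta_k^\sigma(x,s)=\min\{\operatorname{dist}(u,N_k^\sigma(y,s)),30\mu_k\},$$

$$D_k=\{x\in D_{k-1}:\delta_k^+(x),\delta_k^-(x)\le10\mu_k\},\qquad P_k^\sigma=\{x\in D_{k-1}:\delta_k^{-\sigma}(x)>10\mu_k\},$$

$$\rho_k(x)=\operatorname{dist}(x,D_{k-1})/\mu_{k-1},\qquad \Omega_k(t)=\{\rho_k<t\}.$$

The distance to the empty set is infinite. Note that $\Omega_k(10)\subset\Omega_{k-1}(1)$, and that the sets $P_j^\pm$, $0\le j\le k$, cover the complement of $D_k$.

**Lemma 2.3.** *For small $\varepsilon$ and then small $\theta$, there are such families and maps $\Psi_k:\mathbb R^{12}\to V$, $\varphi_k:\mathbb R^{12}\to\mathbb R^3$ with the following properties for all $k\ge0$.*

(a) *In $\Omega_k(9)$, the family $N_k^\sigma(y,s)$ increases with $s$ and is $(\varepsilon^{1/2},\ell_k/\varepsilon)$-slow, $N_k^\sigma(y,0)=K_k^\sigma(y)$, and $N_k^\sigma(y)$ is $\varepsilon$-slow.*

(b) *In $\Omega_{k-3}(6)$, the family $K_k^\sigma(y,s)$ increases with $s$ and is $(\varepsilon^{1/3},\ell_{k-3}/\varepsilon^2)$-slow. It is independent of $s$ if $k\le2$. For $x\in\Omega_{k-3}(6)$,*
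$$u\in K_k^\sigma(y,s)\Rightarrow\delta_{k-3}^\sigma(x,s)\le4\mu_{k-3},\qquad \delta_{k-3}^\sigma(x)=0\Rightarrow\operatorname{dist}(u,K_k^\sigma(y))\le2\ell_k.$$

(c) *Let $x\in\Omega_k(8)$. One of $\delta_k^\pm(x)$ is zero. If $u\in K_k^\sigma(y)$, then $\delta_k^{-\sigma}(x)=30\mu_k$. If $\delta_k^\sigma(x)<30\mu_k$, then $\delta_j^\sigma(x)\le4\mu_j$ for all $j<k$ with $i(j)=i(k)$.*

(d) *$|\Psi_k(x)-u|\le20\ell_k$. The map $\Psi_k$ is $(20/\nu)$-Lipschitz, and locally $(1/100)$-Lipschitz on $\Omega_{k+1}(10)$.*

(e) *$\varphi_k$ is smooth and $1/(\varepsilon\ell_k)$-Lipschitz, and $|\varphi_k|_\infty\equiv1$. For $j\le k$, its component $\varphi_k^{i(j)}$ equals $\sigma$ on $P_j^\sigma$. For $k-2\le j\le k$, that component also equals $\sigma$ on $\Omega_j(7)\cap\{\delta_j^{-\sigma}\ge\mu_j\}$.*

(f) *Deform $\varphi_{k-1}$ into $\varphi_k$ linearly, first in the components other than $i(k)$ and then in component $i(k)$. Throughout the deformation the maximum norm is $1$ at every point, and component $i(j)$ equals $\sigma$ on $P_j^\sigma$ for $j<k$.*

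**Proof.** For $k<0$ put $\Psi_k(x)=u$ and $\varphi_k=(1,0,0)$. Suppose the levels below $k$ are constructed.

We measure lengths in units of $\ell_k$. Thus $\mu_k=\mu$, while $\mu_{k-1},\mu_{k-2},\dots$ are as large as we wish. Write $i=i(k)$ and $\varphi=\varphi_{k-1}$. Let $c(x)\in\mathbb R^2$ be twice the pair of components of $\varphi$ other than $\varphi^i$. The Lipschitz constants of $\varphi$ and $c$ are at most $2\theta/\varepsilon$, which is as small as we wish. All smallness requirements below are independent of $k$.

*Step 1. The previous sets, slowed down.* Let $\Psi(x)\in\mathbb R^8$ have components $\Psi_{k-1}(x)$ and $\Psi_{k-2}(x)$, in the order of the factors of $y$. On $\Omega_{k-3}(7)$ put

$$e^\sigma(x,s)=\delta_{k-3}^\sigma(u,\Psi(x),s)-3\mu_{k-3}.$$

For $k\le2$ this is a negative constant. By (a), (d) and Remark 2.1, it decreases with $s$, and

$$|e^\sigma(x,s)+3\mu_{k-3}-\delta_{k-3}^\sigma(x,s)|\le40\ell_{k-2}\le\mu_{k-3}/10.\tag{2}$$

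It has local Lipschitz constants $2$ in $u$, $M\varepsilon^{1/2}$ in $y$, and $\ell_{k-3}/\varepsilon$ in $s$. For $s=1$ the constant in $y$ is $M\varepsilon$, and

$$e^\sigma(\cdot,1)\text{ is locally }(\varepsilon/50)\text{-Lipschitz in }y\text{ on }\Omega_k(10).\tag{3}$$

Write $e_v=e^\sigma(v,y,s)$. Away from the boundary of the domain we have

$$0\le e_v\le61\ \Rightarrow\ e_{v'}\le e_v-2\ \text{ for some }v'\text{ with }|v'-v|\le6.\tag{4}$$

To see this, move a distance 5 from $v$ towards a nearest point of $N_{k-3}^\sigma(\Psi(v,y),s)$, and take a nearest lattice point $v'$. The distance to that set drops by at least 4. Replacing $\Psi(v,y)$ by $\Psi(v',y)$ costs at most $M\varepsilon^{1/2}<1$.

The sets below are locally finite unions of pieces indexed by points $v$ or $q$, and each piece lies within distance $M$ of its index. We use only indices at which $e^\pm$ are defined. This restriction has no effect in the domains occurring in (a)–(c).

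*Step 2. The family $K_k^\sigma$.* For $0\le t\le61$ put

$$S^\sigma(y,s,t)=\bigcup_{v:\,e_v\le t}\Big(v+b^\sigma+\chi(60-e_v)\,\gamma\big([0,\chi(t-e_v)]\big)\Big).$$

A piece with $e_v<t$ persists under small changes of the parameters and moves by at most $M(|\Delta e_v|+|\Delta t|)$. A piece with $e_v=t$ is the point $v+b^\sigma$, which by (4) and (G1) lies on a piece of the first kind. Hence $S^\sigma$ is slow, with at most $M$ times the Lipschitz constants of $e^\sigma$ in $y$ and $s$, and with constant $M$ in $t$.

For $z\in\mathbb R^2$, let $I(z)$ be the set of $w\in S^1$ making an angle at least $\frac\pi2\chi(4|z|-1)$ with $z$, and let $I(0)=S^1$. The map $I$ has nonempty compact values and is Lipschitz for the Hausdorff distance. Also $|w-z|\ge1/2$ for $w\in I(z)$. Define

$$K_k^\sigma(y,s)=\{p+\kappa w:\ p\in S^\sigma(y,s,0),\ w\in I(c(p,y))\}\subset\Sigma^\sigma .$$

This family increases with $s$ and is $(M\varepsilon^{1/2},M\ell_{k-3}/\varepsilon)$-slow. Each of its points is within 13 of some $v$ with $e_v\le0$, and every such $v$ is within $2\nu$ of it. Together with (2), this proves (b).

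*Step 3. Filling the space.* For $q\in Q$ put

$$m_q^\sigma(y)=2+10^5\sigma\big(\varphi^i(q,y)-t_q\big).$$

Let $o_q^\sigma(y)=1$ if $q+2\nu'B$ misses $\Sigma^{-\sigma}$. Otherwise let

$$o_q^\sigma(y)=\max\big\{\chi(e^{-\sigma}(q,y,1)-30),\ \chi(4-12|c(q,y)-\zeta(q)|)\big\}.$$

For $0\le t\le2$, write $m=\min\{m_q^\sigma(y),t\}$ and put

$$F^\sigma(y,t)=\bigcup_{q:\,m\ge0}\pi_q^\sigma\big([0,\chi(m)]\big)\ \cup\bigcup_{q:\,m\ge1}\big(q+\nu'o_q^\sigma(y)\chi(m-1)B\big).$$

Each ball grows from the endpoint of its path.

Each path present starts in $S^\sigma(y,1,0)$. Indeed, $m_q^\sigma\ge0$ implies $\sigma\varphi^i(q,y)>-1$, so (e) gives $\delta_{k-3}^\sigma(q,y)<\mu_{k-3}$. By (2), $e^\sigma(\cdot,y,1)<0$ within distance $M$ of $q$.

*Step 4. The family $N_k^\sigma$.* Define

$$N_k^\sigma(y)=\big(S^\sigma(y,1,61)+2\kappa B\big)\cup F^\sigma(y,2).$$

The pieces of $S^\sigma(y,1,61)$ are exactly the sets $v+b^\sigma+\chi(60-e_v)\gamma([0,1])$. By (3), they move at speed at most $12\varepsilon/50$ in $\Omega_k(9)$. The pieces of $F^\sigma$ move at speed at most $\nu'\varepsilon/50+M\theta/\varepsilon$. A piece can disappear only when it is a single point lying on other pieces. Hence $N_k^\sigma(y)$ is $\varepsilon$-slow in $\Omega_k(9)$.

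To define $N_k^\sigma(y,s)$, start with $K_k^\sigma(y)$. On the four quarters of $[0,1]$, successively add the following increasing families, with $t$ an affine function of $s$:

1. $K_k^\sigma(y)+tB$, for $0\le t\le\kappa$;
2. $S^\sigma(y,1,t)$, for $0\le t\le61$;
3. $S^\sigma(y,1,61)+tB$, for $0\le t\le2\kappa$;
4. $F^\sigma(y,t)$, for $0\le t\le2$.

Each starts inside the set already built, and the final union is $N_k^\sigma(y)$. Only $e^\pm(\cdot,1)$ is involved, so the resulting family is $(M\varepsilon,M)$-slow. This proves (a).

*Step 5. Separation and covering.* We first claim that $q+2\nu'B$ misses $K_k^{-\sigma}(y)$ if $o_q^\sigma(y)>0$. Suppose it contains a point $p+\kappa w$ of that set. Then $q$ is within 13 of a lattice point where $e^{-\sigma}\le0$, so $e^{-\sigma}(q,y,1)\le26$. Also

$$|c(q,y)-\zeta(q)|\ge|c(p,y)-w|-\tfrac3{100}>\tfrac13 .$$

Thus $o_q^\sigma(y)=0$, proving the claim. With (G2) and (G3), it shows that $N_k^\sigma(y)$ is at least $30\mu$ away from $K_k^{-\sigma}(y)$.

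Next, given $u$, choose $q$ with $|u-q|\le\nu'$ and $\sigma$ with $m_q^\sigma(y)\ge2$. If $o_q^\sigma(y)=1$, then $u\in F^\sigma(y,2)$. Otherwise $e^{-\sigma}(q,y,1)<31$, and $u$ is within $2\kappa$ of a curve $v+b^{-\sigma}+\gamma([0,1])$ with $|v-q|\le13$. Since $e^{-\sigma}(v,y,1)<57$, this curve lies in $S^{-\sigma}(y,1,61)$. Hence $u\in N_k^{-\sigma}(y)$.

Finally, every point of $N_k^\sigma(y)$ is within $M$ of a point where $e^\sigma\le61$. So (2) gives the last assertion of (c) for $j=k-3$, and induction gives it for smaller $j$.

*Step 6. The map $\Psi_k$.* Put $O=\Omega_{k+1}(10)$. The functions $\delta_k^\pm$ are locally 2-Lipschitz, so both are less than $30\mu$ on $O$.

Let $x\in O$. Suppose $u$ is more than $5\nu$ away from $W$ and from all the sets $v+\chi(60-e^\pm(v,y,1))W_0$. Then $u$ is within $30\mu$ of both $F^+(y,2)$ and $F^-(y,2)$. By (G3), $u\in U_q=U_{q'}$ for some $q,q'$ with $m_q^+(y)\ge0$ and $m_{q'}^-(y)\ge0$. Consequently

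$$|\varphi^i(x)-t_q|\le3\cdot10^{-5}.$$

On a ball of radius 2000, $\varphi^i$ varies by at most $10^{-5}$, and each number $\chi(60-e^\pm(v,y,1))$ varies by at most $M\varepsilon\le\nu/11$. By (G4), at most one label $t_q$ can occur in this way on that ball. Thus for every $x_0\in O$ there is a wrinkled set $E$ such that

$$\operatorname{dist}(u,E)\le6\nu\qquad\text{for all }x\in O\text{ with }|x-x_0|\le2000.\tag{5}$$

Weight lengths by $1/200$ in $O$ and by $10/\nu$ outside $O$, and let $d$ be the resulting length metric. We claim that a curve has weighted length at least 10 if its endpoints have $u$-components at least 10 apart. Otherwise it meets $O$ and has ordinary length at most 2000. By Lemma 2.2 and (5), it then has a subarc of length at least $\nu$ outside $O$, which is a contradiction.

Hence $d(x,x')\ge|u-u'|-10$. Define the four coordinates of $\Psi_k$ by

$$\Psi_{k,a}(x)=\inf_{x'}\big(u'_a+d(x,x')\big).$$

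They lie in $[u_a-10,u_a]$ and are 1-Lipschitz for $d$. This proves (d).

*Step 7. The map $\varphi_k$.* Fix a smooth function $\mathbb R\to[-1,1]$ equal to $\operatorname{sign}t$ for $|t|\ge1/12$. Apply it to the two coordinates of $c(x)-\zeta(u)$ to obtain the components of $\varphi_k$ other than $\varphi_k^i$. Wherever one of the corresponding old components was $\pm1$, it keeps its value.

Put $T=\{x:|c(x)-\zeta(u)|\le1/8\}$. Outside $T$, one of these two new components has modulus 1. On $T$ we have $|c|<2$, and hence $|\varphi^i|=1$.

Let $Y^\sigma$ be the union of

$$Y_1^\sigma=\bigcup_{j<k,\ i(j)=i}P_j^\sigma,\qquad Y_2^\sigma=D_{k-1}\cap T\cap\{\varphi^i=\sigma\},\qquad Y_3^\sigma=\Omega_k(7)\cap\{\delta_k^{-\sigma}\ge\mu\}.$$

If $x\in Y_2^\sigma$ and $|u-q|\le\nu'$, then $m_q^\sigma(y)\ge2$ and $|c(q,y)-\zeta(q)|\le1/4$. So $u\in F^\sigma(y,2)$. Together with (c), this gives $\delta_k^\sigma=0$ on $Y_2^\sigma\cup Y_3^\sigma$.

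The sets $Y^+$ and $Y^-$ are at least $\mu/2$ apart, by the following three comparisons.

- On $Y_1^\sigma\cup Y_2^\sigma$, the slowly varying function $\varphi^i$ equals $\sigma$.
- The function $\delta_k^\sigma$ vanishes on $Y_2^\sigma\cup Y_3^\sigma$ and is at least $\mu$ on $Y_3^{-\sigma}$.
- For $j<k$ with $i(j)=i$, we have $\delta_j^\sigma\le4\mu_j$ on $Y_3^\sigma$ by (c), whereas $\delta_j^\sigma>10\mu_j$ on $P_j^{-\sigma}$.

Choose a smooth $M$-Lipschitz function $\varphi_k^i:\mathbb R^{12}\to[-1,1]$ equal to $\sigma$ on $Y^\sigma$. The sign conditions in (e) and (f) then hold.

During the first half of the deformation in (f), every component of modulus 1 is unchanged. During the second half, each point still has an unchanged component of modulus 1. Outside $T$ it is a component other than $i$. On $T\cap D_{k-1}$ it is component $i$. Outside $D_{k-1}$ it is supplied by a set $P_j^\sigma$. This completes (e) and (f). □

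We now assemble the levels into functions.

**Lemma 2.4.** *There are positive constants $c_1,c_2,C_1$ and bounded Lipschitz functions $a_i^\pm$ on $\mathbb R^{12}$, $i=1,2,3$, such that:*

(i) *$a_i^++a_i^-\ge0$;*

(ii) *where $a_i^\sigma<c_1$, every supergradient $(\xi_u,\xi_y)$, split according to the $i$th factor, satisfies $|\xi_u|\ge c_2$ and $|\xi_y|\le2\varepsilon^{1/3}|\xi_u|$;*

(iii) *$a_i^\sigma\le C_1\mu_{k+1}$ on $D_k$, and $a_{i(k)}^\sigma<0$ on $P_k^{-\sigma}$.*

**Proof.** Fix $i$ and $\sigma$, and put

$$r_k(s)=(1-s)\mu_k+s\mu_{k+3},\qquad R_k(x)=5\mu_k+2\ell_k\chi(\rho_k(x)-1),\qquad r_*=\mu_{i-1}.$$

Let $\mathcal K$ consist of the points $(u,y,r)$, $r>0$, that have a *witness* $(k,s,p)$. This means that $k\ge0$, $i(k)=i$, $s\in[0,1]$, and

$$s\le5-\rho_{k-3}(p,y),\qquad p\in K_k^\sigma(y,s),\qquad |u-p|\le R_k(p,y),\qquad r\le r_k(s).$$

The set $\mathcal K$ is closed in $\mathbb R^{12}\times(0,\infty)$. Define

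$$A^\sigma(u,y)=\sup\{r-|u-u'|:(u',y,r)\in\mathcal K\}.$$

This function is 1-Lipschitz in $u$. By (b) at level $i-1$, it satisfies $-2\le A^\sigma\le r_*$.

*Step 1. Ascent.* We claim that there is $C_0\ge1$ with the following property. If $(u,y,r)\in\mathcal K$, $t\ge0$ and $r+t\le r_*$, then for every $y'$ there is $u'$ with

$$(u',y',r+t)\in\mathcal K,\qquad |u'-u|\le2\varepsilon^{1/3}|y'-y|+C_0t.\tag{6}$$

As in Remark 2.1, it suffices to treat small $t$ and $|y'-y|$. Let $(k,s,p)$ be a witness.

If $k\le2$, we may take $s=0$, and (6) follows from (b) and the slow variation of $R_k$.

If $k\ge3$ and $s=0$, then (a) and (b) give $p'\in K_{k-3}^\sigma(y)$ within $4\mu_{k-3}$ of $p$. Since $R_k\le\mu_{k-3}$, the triple $(k-3,1,p')$ is also a witness.

It remains to consider $k\ge3$ and $s>0$. Put

$$s'=s-2t/\mu_k-3|y'-y|/\mu_{k-4}.$$

Then $r_k(s')\ge r+t$. By (b), there is $p'\in K_k^\sigma(y',s')$ with

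$$|p'-p|\le\varepsilon^{1/3}|y'-y|+\frac{\ell_{k-3}}{\varepsilon^2}(s-s')=\Big(\varepsilon^{1/3}+\frac{3\theta}{\mu\varepsilon^2}\Big)|y'-y|+\frac{2t}{\mu\varepsilon^2\theta^3}.$$

The function $\rho_{k-3}$ increases by at most $\big(\frac23+\frac{\theta}{\mu\varepsilon^2}\big)(s-s')\le s-s'$. The radius $R_k$ is $(2\theta/\mu)$-Lipschitz. Hence $(k,s',p')$ is a witness for a point satisfying (6).

Taking $t=0$ shows that $A^\sigma$ is 2-Lipschitz. Now suppose $A^\sigma(u,y)+2t<r_*$, and take an almost optimal $(u',y,r)$ in the supremum. If $|u-u'|\ge t$, move $u$ a distance $t$ towards $u'$. Otherwise raise $r$ by $t$. In either case, translate $u$ together with $u'$ according to (6). In the limit we obtain $u''$ with

$$A^\sigma(u'',y')\ge A^\sigma(u,y)+t,\qquad |u''-u|\le2\varepsilon^{1/3}|y'-y|+C_0t.\tag{7}$$

*Step 2. Upper bounds.* At $x\in D_j$, a witness $(j,s,p)$ contributes at most $-\mu_j$ to the supremum. Indeed, if $\rho_j(p,y)\ge1$, then $|u-p|\ge\mu_{j-1}$. Otherwise $R_j(p,y)=5\mu_j$, and (c) gives $|u-p|\ge20\mu_j$. It follows that $A^\sigma\le\mu_{k+1}$ on $D_k$ for every $k$.

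Let $i(k)=i$ and $x\in P_k^{-\sigma}$, so that $\delta_k^\sigma(x)>10\mu_k$. Levels $j<k$ have just been treated. At level $k$, either $|u-p|\ge\mu_{k-1}$, or $R_k(p,y)=5\mu_k$ and $|u-p|>10\mu_k$. At a level $j>k$, (b) and (c) give $\delta_k^\sigma(p,y)\le4\mu_k$, whence $|u-p|\ge6\mu_k$. In every case the contribution is at most $-\mu_k$. Thus $A^\sigma(x)<0$.

*Step 3. Lower bounds.* Let $k\ge0$ and $i(k)=i$. For $x\in\Omega_{k-3}(3)$ with $\delta_{k-3}^\sigma(x)=0$, property (b) gives

$$A^\sigma(x)\ge-2\ell_k,\qquad\text{and}\qquad A^\sigma(x)\ge\mu_{k+3}\ \text{ if }\rho_k(x)\ge3.\tag{8}$$

For both signs, moreover,

$$A^\pm\ge-\ell_{k-6}\quad\text{on }\Omega_{k-3}(3).\tag{9}$$

This is clear for $k\le2$. For $k\ge3$, a point of $\Omega_{k-3}(3)$ is within $3\mu_{k-4}$ of $D_{k-6}$. It is therefore within $11\mu_{k-6}$ of a point of $\Omega_{k-6}(3)$ where $\delta_{k-6}^\sigma=0$. Applying (8) at level $k-3$ and the Lipschitz bound proves (9).

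Put $C_1=1/(\mu\theta^9)$ and $a_i^\sigma=\max\{A^\sigma,C_1A^\sigma\}$. Given $x$, let $k$ be the first level with $i(k)=i$ and $\rho_k(x)\ge3$. By (c), (8) and (9), one of $a_i^\pm(x)$ is at least $C_1\mu_{k+3}=\ell_{k-6}$, and the other is at least $-\ell_{k-6}$. If there is no such level, (9) shows that both are nonnegative. This proves (i).

Inequality (7) remains true for $a_i^\sigma$. Using it first with $y'=y$ and then with $t=0$ gives (ii), with $c_1=\mu_2$ and $c_2=1/C_0$. Step 2 gives (iii). □

For the main theorem, split vectors of $\mathbb R^{18}$ into three blocks in $\mathbb R^6$.

**Theorem 2.1.** *Let $0<\varepsilon_0\le1/4$ and*

$$\Gamma_i=\{\xi\in\mathbb R^{18}:\ |\xi_i|\ge1,\ \ |\xi_j|\le\varepsilon_0|\xi_i|\ \text{ for }j\ne i\}.$$

*There are Lipschitz maps $h:\mathbb R^{18}\to\mathbb R^3$ and $\psi:\mathbb R^{18}\times[0,1]\to\mathbb R^3$, with $\psi(X,\tau)$ smooth for $\tau>0$, such that:*

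(i) *$h$ has a zero, and $\partial^0h_i(X)\subset\Gamma_i$ whenever $|h_i(X)|$ is sufficiently small;*

(ii) *$|\psi(X,\tau)|_\infty=\tau$, and $h(X)+\psi(X,\tau)\ne0$ for all $X$ and all $\tau\in(0,1]$.*

**Proof.** *Step 1.* Carry out the construction with $2\varepsilon^{1/3}\le\varepsilon_0/2$. Adjoin a variable $w^i\in\mathbb R^2$ to the $i$th factor of $V^3$. Apply Lemma 2.1 with $b=-a_i^-$ and $a=a_i^+$ to obtain $h_i(X)=h_i(x,w^i)$.

For small $\eta$, every supergradient of $h_i$ at a point where $h_i<c_1/2$ lies in $(c_2/2)\Gamma_i$. Indeed, either its $w^i$-component dominates, or Lemmas 2.1(i) and 2.4(ii) apply. The same holds for subgradients where $h_i>-c_1/2$. Multiply $h$ by $2/c_2$. Since $\Gamma_i$ is closed and symmetric, the inclusion in (i) follows.

*Step 2.* If $\xi^i\in\Gamma_i$ and $\alpha\in\mathbb R^3$, then

$$\Big|\sum_i\alpha_i\xi^i\Big|\ge\tfrac12\max_i|\alpha_i|.\tag{10}$$

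To see this, examine the block $i$ for which $|\alpha_i||\xi_i^i|$ is largest.

Let $\bar X$ minimize $\sum_i|h_i(X)|+\frac14\sqrt{1+|X|^2}$. The sum and chain rules give

$$0\in\sum_i\partial(\alpha_ih_i)(\bar X)+\tfrac14B,$$

with $\alpha_i=\operatorname{sign}h_i(\bar X)$ whenever $h_i(\bar X)\ne0$. By Step 1, $\partial(\alpha_ih_i)(\bar X)\subset\alpha_i\Gamma_i$. Hence (10) forces $h(\bar X)=0$.

*Step 3.* By Lemma 2.4(iii), $\sigma h_{i(j)}(X)>0$ when $x\in P_j^\sigma$. Also, for some constant $C_2$, we have $|h(X)|_\infty\le C_2\mu_{k+1}$ when $x\in D_k$.

Put $\tau_k=2C_2\mu_k$. As $\tau$ decreases from $\tau_k$ to $\tau_{k+1}$, let $\Phi(\cdot,\tau)$ run through the deformation from $\varphi_k$ to $\varphi_{k+1}$ in Lemma 2.3(f). Use a fixed smooth time change that is constant near the junctions. Put $\Phi=\varphi_0$ for $\tau\ge\tau_0$, and define

$$\psi(X,\tau)=\tau\Phi(x,\tau),\qquad \psi(X,0)=0.$$

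The first derivatives of $\Phi$ are $O(1/\tau)$, so $\psi$ is Lipschitz.

Let $\tau\in[\tau_{k+1},\tau_k]$, or let $k=0$ if $\tau>\tau_0$. If $x\in D_k$, then $|h(X)|_\infty<\tau=|\psi(X,\tau)|_\infty$. If $x\notin D_k$, then $x\in P_j^\sigma$ for some $j\le k$, and the components $i(j)$ of $h$ and $\psi$ both have sign $\sigma$. In both cases $h+\psi\ne0$. □

**Remark 2.2.** The theorem is false for $\varepsilon_0=0$. Near a zero, each $h_i$ would then depend only on its own block and would take both signs. The Poincaré–Miranda theorem, applied on a product of three segments, would give a zero of every uniformly small continuous perturbation. Thus an arbitrarily weak coupling, as measured by subgradients, can destroy the topological stability on which [3, Lemma 2.1] and [4] rely.

## 3. Applications in programming problems

Let $h$ and $\psi$ be as in Theorem 2.1, let $h(\bar X)=0$, and write $t_-=\min\{t,0\}$. For $|t|<1$ put

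$$\widetilde\psi(X,t)=\psi(X,t_-^2).$$

This map is Lipschitz, and it is smooth for $t\ne0$. Since $|\widetilde\psi|_\infty\le t^2$, it is also Fréchet differentiable at every point with $t=0$, with derivative zero.

### Problem 1: Mixed equality constraints

On $U=\mathbb R^{18}\times\mathbb R^3\times(-1,1)$, with variables $(X,z,t)$, consider

$$(P_1)\qquad \min t\quad\text{s.t.}\quad h_i(X)+z_i=0,\qquad z_i-\widetilde\psi_i(X,t)=0\qquad(i=1,2,3).$$

**Theorem 3.1.** *All six constraints of $(P_1)$ are Lipschitz, and the last three are Fréchet differentiable everywhere on $U$. The point $(\bar X,0,0)$ is a global solution, but $(R)$ holds there only with all multipliers equal to zero.*

**Proof.** The point is feasible. A feasible point with $t<0$ would satisfy $h(X)+\psi(X,t^2)=0$, contrary to Theorem 2.1(ii). So the point is a global solution.

The components of $(R)$ in $X$, $z$ and $t$ read

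$$0\in\sum_i\alpha_i\partial^0h_i(\bar X),\qquad \alpha_i+\beta_i=0\ \ (i=1,2,3),\qquad \alpha_0=0.$$

By Theorem 2.1(i) and (10), $\alpha_1=\alpha_2=\alpha_3=0$. Hence all the multipliers vanish. □

The stronger rules using $\sum\partial(\alpha_ih_i)$ or $\partial(\sum\alpha_ih_i)$ fail at the same point. Adding $|X-\bar X|^2+|z|^2$ to the objective makes the solution unique and leaves $(R)$ unchanged.

### Problem 2: Choice of a subdifferential

One might try to merge the two rules by a subdifferential that is no larger than $\partial^0$ and recognizes ordinary derivatives. This is impossible.

**Theorem 3.2.** *Let $\widetilde\partial$ assign to every Lipschitz function $g$ on an open subset of $\mathbb R^{22}$, and to every point $x$ of that subset, a set $\widetilde\partial g(x)\subset\partial^0g(x)$. Assume that $\widetilde\partial g(x)=\{\nabla g(x)\}$ whenever $g$ is everywhere Fréchet differentiable. Then there is a problem with a linear objective $f$ and six Lipschitz equality constraints $g_1=\dots=g_6=0$, with a solution $\bar x$, for which*

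$$0\in\widetilde\partial(\alpha_0f)(\bar x)+\sum_{j=1}^6\widetilde\partial(\alpha_jg_j)(\bar x)$$

*holds only when $\alpha_0=\dots=\alpha_6=0$.*

**Proof.** Take $(P_1)$. Since $\partial^0(\alpha g)=\alpha\,\partial^0g$ for every real $\alpha$, the inclusion implies $(R)$. Theorem 3.1 now applies. □
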